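\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\ve}{\varepsilon}
\newcommand{\bk}{\overline{k}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ent}{\textup{Ent}}
\newcommand{\gap}{\textup{gap}}

\begin{document}
\begin{frontmatter}

\title{The time-continuous limit of consensus-based model predictive control\\ with a fixed number of agents}
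\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study model predictive control by a warm-started consensus-based swarm with additive noise. The sampling period tends to zero, while the number of agents, the number of iterations per period and the drift per iteration stay fixed. Plant and cost are smooth with bounded derivatives, and box constraints are imposed by a parametrization. Under an explicit condition on the parameters, we prove that the closed loop converges to the plant coupled with a Fokker--Planck equation for relaxed controls, driven by Pontryagin's Hamiltonian. The mean field is generated by the prediction horizon instead of the agents. As a consequence, two suitably tuned agents satisfy Pontryagin's global minimum condition up to any tolerance, in expectation and on time average, for all small sampling periods and with a number of iterations independent of the period. For contractive plants with additive control and a Hamiltonian convex in the state, they attain the globally optimal cost on $[0,T]$ up to an expected error $\ve T+C$, for all $T$. No convexity in the control is required.
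\end{abstract}

\end{frontmatter}

\section{Introduction}

Consensus-Based Optimization (CBO) \cite{pinnau} minimizes a function without using its derivatives. A set of $N$ randomly perturbed agents drifts towards an average of their positions which favors low function values. The analysis usually combines the limit $N\to\infty$ with the Laplace principle \cite{carrillo,fornasier}. This route needs mass near the global minimizer, and its constants deteriorate with the dimension.

Borghi and Herty \cite{BH} proposed to run one such swarm alongside a plant. At each step of a Model Predictive Control (MPC) strategy, the swarm performs $\bk$ iterations, provides a control, and is passed on to the next step. They proved convergence for the mean-field swarm, with a one-step prediction horizon and linear additive control, so that each sub-problem is a convex quadratic program. In their experiments, $32$ agents and $10$ iterations already control a non-linear reactor. They also wrote down a formal two-scale limit \cite[Remark 3.1]{BH}, and left as future work a time-continuous strategy independent of the sampling period $\Delta t$. The difficulty is that, for a prediction window of fixed length, the dimension of the sub-problems grows like $1/\Delta t$.

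In this work we identify and prove the limit $\Delta t\to0$ with $N$ and $\bk$ fixed. We consider smooth plants and costs with bounded derivatives, additive noise, and agents starting from a common plan. The projection used in \cite{BH} is replaced by a parametrization of the box. The results are the following.
\begin{enumerate}
\item In the scaling of the formal limit, a finite swarm does not optimize: averages of its plan over the horizon stay at their initial values, for every loss (Proposition \ref{p:frozen}).
\item If the drift \emph{per iteration} is kept fixed and the explicit condition \eqref{eq:cond} holds, the closed loop converges with a polynomial rate (Theorem \ref{t:limit}). In the limit, the plan is a relaxed control solving a Fokker--Planck equation driven by Pontryagin's Hamiltonian. The weights of the agents remain random and non-uniform, and they enter the coefficients through an explicit Markov chain.
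\item For any such plant and any $N\geq2$, a suitable tuning makes the plan and the applied control minimize the Hamiltonian \emph{globally} up to $\ve$, in expectation and on average over every time window of the length of the horizon (Theorem \ref{t:pmp}).
\item If, moreover, the plant is contractive, the control enters additively and the Hamiltonian is convex in the state, then for a long enough prediction window the expected closed-loop cost on $[0,T]$ is within $\ve T+C$ of the global optimum, for all $T$ (Theorem \ref{t:global}). The dependence on the control may be non-convex, and each sub-problem may have exponentially many local minima.
\end{enumerate}
The last two results hold for all sufficiently small $\Delta t$, with a large $\bk$ that does not depend on $\Delta t$. We make no claim that $\bk$ is polynomial in $1/\ve$.

Long-time results for CBO with non-vanishing noise in a fixed dimension are given in \cite{bianchi,freezing}. Estimates that are robust in the dimension were obtained for static problems in Hilbert spaces by using trace-class noise \cite{HK,HHK}; the finite-agent result \cite{HHK} assumes well-prepared initial data. For the related Model Predictive Path Integral (MPPI) method \cite{williams}, recent finite-sample guarantees \cite{yoon,lei,fiedler} treat a fixed sampling period and compare the update with its infinite-sample version. Here two agents are enough, and their fluctuations are what allows the plan to leave local minima. Gradient-based solvers running in parallel with the plant are studied in \cite{diehl,nicotra}, and the link between CBO or evolution strategies and gradient steps in \cite{riedl,beyer}.

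The closest work in method is the scaling theory of the random walk Metropolis algorithm \cite{RGG}. In particular, Jourdain, Leli\`evre and Miasojedow \cite{JLM} obtain, for product targets, a mean-field limit over the coordinates whose coefficients depend on the analogues of our quantities $\Gamma$ and $\Theta$. In our setting the loss is not separable, the agents have memory, and one single coordinate drives a plant that feeds back into the loss. Langevin dynamics for relaxed controls and their free energy were introduced in \cite{HKR,JSS}, as gradient-based open-loop methods. We derive a closed-loop version from a derivative-free algorithm.

Sections \ref{sec:problem} and \ref{sec:CBO} describe the control problem and the algorithm. The limit is established in Section \ref{sec:analysis} and is used in Section \ref{sec:uniform} to estimate the performance uniformly in time. An example and some open questions close the paper.

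\section{Problem settings}
\label{sec:problem}

We consider a plant and a cost
\begin{equation}
\dot x=f(x,v),\qquad J_T(v)=\int_0^T\ell(t,x(t),v(t))\,dt,
\label{eq:plant}
\end{equation}
with $x\in\R^{\mathrm m}$, $v\in\R^{\mathrm d}$ and initial state $x_{(0)}$. A physical control $u_{\min}\le u\le u_{\max}$ is written component-wise as $u=\frac12(u_{\max}+u_{\min})+\frac12(u_{\max}-u_{\min})\sin v$. Thus every $v$ is admissible and every admissible $u$ is attained.

\begin{assumption}\label{a:smooth}
The functions $f$ and $\ell$ are $2\pi$-periodic in each component of $v$. They are bounded, together with their derivatives up to order four.
\end{assumption}

If the state remains in a compact set, boundedness in $x$ is obtained by a cut-off. We write $h=\Delta t$ and $t_n=nh$, and denote by $\Phi(x,v)$ the state reached from $x$ after time $h$ under the constant control $v$. The prediction window $T_p=n_ph$ is kept fixed as $h\to0$, with $n_p\in\mathbb N$. A \emph{plan} is a vector $V=(V_0,\dots,V_{n_p-1})\in\R^D$, $D=\mathrm d\,n_p$. We identify it with the step function $V(s)=V_j$ for $s\in I_j:=[jh,(j+1)h)$. The MPC loss is
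\begin{equation}
L(t,x,V)=\sum_{j=0}^{n_p-1}\ell\big(t+(j+1)h,y_{j+1},V_j\big),\qquad y_0=x,\quad y_{j+1}=\Phi(y_j,V_j),
\label{eq:loss}
\end{equation}
and $L_n=L(t_n,x_{(n)},\cdot)$ is the loss at step $n$. The choice $\ell=|x-x^{\rm ref}(t)|^2+\nu|u|^2$ gives the tracking problem of \cite{BH}.

A \emph{relaxed plan} is a measurable map $\mu:[0,T_p]\to\mathcal P(\R^{\mathrm d})$, and a plan $V$ is identified with $s\mapsto\delta_{V(s)}$. We write $\mu(s)[\varphi]=\int\varphi(v)\,\mu(s,dv)$. Let $H(t,y,p,v)=\ell(t,y,v)+p\cdot f(y,v)$ be the Hamiltonian. For $z=(t,x,\mu)$, the predicted state and costate solve
\begin{equation}
y'=\mu(s)[f(y,\cdot)],\quad y(0)=x,\qquad -p'=\mu(s)[\nabla_yH(t+s,y,p,\cdot)],\quad p(T_p)=0 .
\label{eq:yp}
\end{equation}
We set $H^z(s,v)=H(t+s,y(s),p(s),v)$ and
\[
\Gamma(z)=\int_0^{T_p}\mu(s)\big[|\nabla_vH^z(s,\cdot)|^2\big]ds,\qquad
\Theta(z)=\int_0^{T_p}\mu(s)\big[\Delta_vH^z(s,\cdot)\big]ds .
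\]
The costate, $H^z$, $\Gamma$ and $\Theta$ are bounded uniformly in $z$. Throughout, $|\cdot|$ is the Euclidean norm, $|\cdot|_1$ and $|\cdot|_\infty$ are the usual norms of $\R^D$, and $\|X\|=(\E|X|^2)^{1/2}$.

\section{Consensus-Based Optimization for MPC}
\label{sec:CBO}

Fix $N\ge2$, $\bk\geq1$ and $\alpha,\sigma,\lambda>0$. As in \cite[Remark 3.1]{BH}, let $\tau=h/\bk$. We assume
\[
\gamma:=\lambda\tau\in(0,1],\qquad\text{and set}\quad \rho:=1-\gamma,\quad \eta:=\sigma\sqrt\tau,\quad \varsigma^2:=\frac{\sigma^2}{\bk(1-\rho^2)} .
\]
Define $S:\R^N\to\R^N$ by $S(\xi)^i=e^{-\xi^i}/\sum_le^{-\xi^l}$. Iterations are numbered consecutively across the MPC steps. All agents start from the same arbitrary plan $V^{\rm in}$, and with $n=\lfloor k/\bk\rfloor$ they evolve by
\begin{equation}
w_k=S\big(\alpha L_n(U_k^1),\dots,\alpha L_n(U_k^N)\big),\qquad m_k=\sum_iw_k^iU_k^i,\qquad
U^i_{k+1}=U_k^i+\gamma(m_k-U_k^i)+\eta\,\theta^i_{k+1}.
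\label{eq:cbo}
\end{equation}
The $\theta_k^i\sim\mathcal N(0,I_D)$ are independent, and $\F_k$ is generated by those with index at most $k$. At the end of step $n$, let $m_{(n)}$ be the weighted mean of the agents $U^i_{(n+1)\bk}$, with weights computed from $L_n$. Its first component is applied to the plant:
\begin{equation}
v_{(n)}=m_{(n)}(0),\qquad x_{(n+1)}=\Phi(x_{(n)},v_{(n)}).
\label{eq:apply}
\end{equation}
This is the method analyzed in \cite{BH}, without the projection. For $\gamma=1$, \eqref{eq:cbo} is the basic MPPI update.

It is convenient to write $U^i_k=M_k+Y^i_k$, where $M_0=V^{\rm in}$, $Y_0^i=0$ and
\begin{equation}
Y^i_{k+1}=\rho Y^i_k+\eta\theta^i_{k+1},\qquad M_{k+1}=M_k+\gamma\sum_iw^i_kY^i_k .
\label{eq:MY}
\end{equation}
For each $k$, the entries of the $Y^i_k$ are independent centered Gaussians of variance at most $\eta^2/(1-\rho^2)=\varsigma^2h$. This identifies the scaling that is needed.

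\begin{proposition}\label{p:frozen}
For every loss, every $\alpha$ and every deterministic $\varphi\in L^2(0,T_p;\R^{\mathrm d})$,
\[
\E\left|\int_0^{T_p}(m_k-V^{\rm in})\cdot\varphi\,ds\right|\le(1+\lambda k\tau)\,\sigma\,\|\varphi\|_{L^2}\sqrt{2h\log(2N)/\lambda}\,.
\]
\end{proposition}

\begin{proof}
We have $m_k-V^{\rm in}=\gamma\sum_{r<k}\sum_iw^i_rY^i_r+\sum_iw^i_kY^i_k$. Each $\int Y_r^i\cdot\varphi\,ds$ is a centered Gaussian of variance at most $h\|\varphi\|_{L^2}^2\sigma^2/\lambda$. Bound each convex combination by the maximum of $N$ absolute values, whose mean is at most $\sqrt{2\log(2N)}$ times the standard deviation.
\end{proof}

Hence, if $\lambda,\sigma,N$ stay fixed as $h\to0$, no average of the plan moves in finite time $k\tau$. From now on we keep $\gamma$ fixed instead.

\begin{remark}
The warm start is essential. If the swarm were reset to $V^{\rm in}$ at every step, $m_{(n)}-V^{\rm in}$ would lie in the span of $N\bk$ standard Gaussian vectors. For any fixed plan $V^*$ we would get $\E|m_{(n)}-V^*|^2\ge(1-N\bk/D)|V^{\rm in}-V^*|^2$, so that $N\bk$ would have to grow like $1/h$.
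\end{remark}

\section{Convergence analysis}
\label{sec:analysis}

\begin{assumption}\label{a:param}
The parameters $N,\bk,\alpha,\sigma,\gamma$ do not depend on $h$, and
\begin{equation}
\rho\,\alpha\,\varsigma^2\sup_z|\Theta(z)|\le1 .
\label{eq:cond}
\end{equation}
\end{assumption}

Condition \eqref{eq:cond} is void for $\gamma=1$. Otherwise it is a lower bound on $\bk$ that is independent of $h$. Assumptions \ref{a:smooth} and \ref{a:param} hold throughout this section. Constants may depend on $f,\ell,T_p$ and the parameters, but not on $h$, the iteration index or the initial data.

\subsection{The limit system}

The weights fluctuate on the time scale of single iterations. They will be approximated by the following chain. Let $\zeta_r\sim\mathcal N(0,I_N)$ be independent, let $c_1\in\R$ and $|c_2|\le1$, and set $Z_0=0$, $A_0=\one/N$,
\begin{equation}
Z_{r}=\rho Z_{r-1}+\sqrt{1-\rho^2}\,\zeta_r,\qquad \omega_r=S(c_1Z_r+c_2A_r),\qquad A_{r+1}=\rho A_r+\gamma\omega_r .
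\label{eq:chain}
\end{equation}
The variable $A_r$ records past weights. The Jacobian $S'=-(\mathrm{diag}\,S-SS^\top)$ has norm at most $1/2$. Therefore the map $A_r\mapsto A_{r+1}$ is a contraction with constant
\[
\bar\rho:=\rho+\gamma/2=1-\gamma/2 .
\]

\begin{lemma}\label{l:chain}
Let $c_1$ range in a bounded set. There are Lipschitz functions $\chi$ and $q\ge1/N$ of $(c_1^2,c_2)$ such that
\[
\E[\omega_r\cdot Z_r]=-c_1\chi+O(\bar\rho^{\,r}),\qquad \E\Big|\gamma\sum_{l\ge0}\rho^l\omega_{r+l}\Big|^2=q+O(\bar\rho^{\,r}).
\]
Moreover:
\begin{enumerate}
\item[(i)] at $c_1=c_2=0$ we have $\chi=1-1/N$ and $q=1/N$;
\item[(ii)] if $\gamma=1$ and $c_2=0$, then $\chi=1-q$ and $1\le Nq\le e^{2c_1^2}$;
\item[(iii)] with $\varpi_l=\gamma\sum_{r=l}^{B-1}\rho^{r-l}\omega_r$ and $Q=\sum_{l=1}^{B-1}|\varpi_l|^2$, we have $\|Q-Bq\|\le C\sqrt B$ for all $B\geq 2$.
\end{enumerate}
\end{lemma}

\begin{proof}
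Couple the chain with a copy started one step earlier. By contraction, and since $\rho<\bar\rho$, the two differ by $O(\bar\rho^{\,r})$ in $L^2$ at time $r$. This gives the limits and their rates. The bound $q\ge1/N$ holds because $\gamma\sum_l\rho^l\omega_{r+l}$ is a probability vector.

Any derivative $X_r$ of $A_r$ in $(c_1,c_2)$ satisfies $|X_{r+1}|\le\bar\rho|X_r|+P_r$, where $P_r$ is a polynomial in $|Z_r|$ and the norms of derivatives of lower order. By induction, all derivatives have all moments bounded uniformly in $r$. The two limits are therefore smooth. By the symmetry $Z\to-Z$, the first is odd in $c_1$ and the second is even. Thus $\chi$ and $q$ are smooth and even in $c_1$, hence Lipschitz in $(c_1^2,c_2)$.

For $c_2=0$, Gaussian integration by parts gives $\chi=1-\lim_r\E|\omega_r|^2$. This proves (i) and the identity in (ii). By Jensen's inequality, $N\omega_r^1\le\exp(-c_1(Z_r^1-\frac1N\sum_iZ_r^i))$, which bounds $Nq=\E(N\omega_r^1)^2$ in (ii).

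For (iii), $\E|\varpi_l|^2=q+O(\bar\rho^{\,l}+\rho^{B-l})$, so $\E Q=Bq+O(1)$. By contraction, $|\partial\omega_r/\partial\zeta_l^i|\le C\bar\rho^{\,r-l}$ for $r\geq l$, and so $|\partial Q/\partial\zeta_l^i|\le C$. The Gaussian Poincar\'e inequality gives $\mathrm{Var}\,Q\le CB$.
\end{proof}

We define the drift and noise coefficients
\begin{equation}
\fa(z)=\frac{\alpha\sigma^2}{2-\gamma}\,\chi,\qquad \fb(z)=\sigma\sqrt q,\qquad\text{evaluated at}\quad c_1^2=\alpha^2\varsigma^2\Gamma(z),\quad c_2=\rho\alpha\varsigma^2\Theta(z).
\label{eq:coef}
\end{equation}
Let $W,W'$ be independent Brownian motions in $\R^{\mathrm d}$, independent of the initial data. Let $\G$ be generated by $W$ and the initial data. With $z_t=(t,x_t,\mu_t)$ and $H_t=H^{z_t}$, the limit system reads
\begin{equation}
\begin{cases}
dx_t=f(x_t,v_t)\,dt,\\
dv_t=-\fa(z_t)\nabla_vH_t(0,v_t)\,dt+\fb(z_t)\,dW_t,\\
dV_t(s)=-\fa(z_t)\nabla_vH_t(s,V_t(s))\,dt+\fb(z_t)\,dW'_t,\qquad \mu_t(s)=\mathrm{Law}(V_t(s)\,|\,\G).
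\end{cases}
\label{eq:limit}
\end{equation}
Starting it from a state $x$ and a plan $V$ means that $x_t=x$, $v_t=V(0)$ and $V_t(s)=V(s)$ at the initial time. For each $s\in[0,T_p)$, the relaxed plan solves
\begin{equation}
\partial_t\mu_t(s)=\fa(z_t)\,\nabla_v\cdot\big(\mu_t(s)\nabla_vH_t(s,\cdot)\big)+\tfrac12\fb(z_t)^2\Delta_v\mu_t(s).
\label{eq:FP}
\end{equation}

To compare two random relaxed plans, we use
\[
[\mu',\mu]:=\sup_\varphi\left\|\int_0^{T_p}\big(\mu'(s)-\mu(s)\big)[\varphi(s,\cdot)]\,ds\right\| .
\]
The supremum runs over all $\G$-measurable random functions $\varphi(s,v)$ that are measurable in $s$, bounded by $1$ and $1$-Lipschitz in $v$.

\begin{lemma}\label{l:lip}
Let $z=(t,x,\mu)$ be $\G$-measurable and let $\tilde z=(\tilde t,\tilde x,\tilde\mu)$ be random, with $t,\tilde t$ deterministic. Then the differences between the values at $z$ and at $\tilde z$ of
\[
y(s),\quad p(s),\quad \Gamma,\quad \Theta,\quad \fa,\quad \fb
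\]
are bounded in $L^2$ by $C(|t-\tilde t|+\|x-\tilde x\|+[\tilde\mu,\mu])$, uniformly in $s$. System \eqref{eq:limit} has a unique strong solution.
\end{lemma}

\begin{proof}
Write
\[
\tilde y(s)-y(s)=\tilde x-x+\int_0^s\tilde\mu[f(\tilde y,\cdot)-f(y,\cdot)]+\int_0^s(\tilde\mu-\mu)[f(y,\cdot)] .
\]
In the last integral the test function is $\G$-measurable, so this term is at most $C[\tilde\mu,\mu]$ in $L^2$. Gr\"onwall's inequality gives the bound for $y$. The same splitting applies to $p$, $\Gamma$ and $\Theta$, and Lemma \ref{l:chain} then covers $\fa$ and $\fb$.

For conditional laws we have $[\tilde\mu_t,\mu_t]\le T_p\sup_s\|\tilde V_t(s)-V_t(s)\|$. The coefficients of \eqref{eq:limit} are thus bounded and Lipschitz for the norm $\|x\|+\|v\|+\sup_s\|V(s)\|$, and the usual Picard iteration applies.
\end{proof}

\subsection{Estimates for a single block of iterations}

We first relate the loss to the Hamiltonian. The symbol $\nabla$ without a subscript refers to $V\in\R^D$.

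\begin{lemma}\label{l:loss}
Uniformly in $h$ and $z=(t,x,V)$:
\begin{enumerate}
\item[(i)] $\nabla L(s)=\nabla_vH^z(s,V(s))+O(h)$, \ $h|\nabla L|^2=\Gamma(z)+O(h)$ \ and \ $h\,\mathrm{tr}\,\nabla^2L=\Theta(z)+O(h)$;
\item[(ii)] $\nabla L$ is bounded and Lipschitz in $(t,x,V)$ for the norm $|\cdot|_\infty$, and $\nabla^2L$ is bounded as an operator for both $|\cdot|_\infty$ and $|\cdot|$;
\item[(iii)] $|\nabla L(V+E)-\nabla L(V)-\nabla^2L(V)E|_\infty\le C|E|_\infty^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Phi(y,v)=y+hF(y,v)$ and $H_j(y,p,v)=\ell(t+(j+1)h,\Phi(y,v),v)+p\cdot F(y,v)$. For bounded $p$, we have $H_j=H(t+jh,\cdot)+O(h)$ in $C^3$. The chain rule gives
\[
\nabla_{V_j}L=\nabla_vH_j(y_j,p_{j+1},V_j),\qquad p_j=p_{j+1}+h\nabla_yH_j(y_j,p_{j+1},V_j),\quad p_{n_p}=0 .
\]
By the discrete Gr\"onwall inequality, $(y_j,p_j)$ is within $O(h)$ of the solution of \eqref{eq:yp} at $s=jh$. Differentiating the recursions shows in the same way that $(y_j,p_j)$ has derivatives $O(1)$ in $(t,x)$, derivatives $O(h)$ in each $V_i$, and a second derivative in $V$ that is bounded for $|\cdot|_\infty$. In particular, $\nabla^2L$ is the block-diagonal matrix with blocks $\nabla_v^2H_j$ plus a matrix with entries $O(h)$. It is symmetric and has bounded absolute row sums. All claims follow.
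\end{proof}

Let $K=\lceil C_0\log(1/h)\rceil$, with $C_0$ such that $\bar\rho^{K}\le h^2$, and set
\[
B=\lceil h^{-1/8}\rceil,\qquad \delta=K^3h^{1/4},\qquad \epsilon_h=h^{1/16}\log(1/h).
\]
Note that $B\delta\le C\epsilon_h$ and $K/\sqrt B\le C\epsilon_h$. We write $X=O_2(a)$ if every coordinate of $X$ has $L^2$ norm at most $Ca$. Following Gordin's martingale approximation \cite{gordin}, we replace $M_k$ by
\[
\widehat M_k:=\E[M_{k+3K}\,|\,\F_k]=M_k+O_2(K\sqrt h).
\]
The next result is the core of the analysis. It is a coordinate-wise estimate, because one single component of the plan drives the plant.

\begin{proposition}\label{p:block}
Let $h$ be small, $k\geq0$, $n=\lfloor k/\bk\rfloor$ and $z=(t_n,x_{(n)},M_k)$. There is an $\F_{k+B}$-measurable vector $\Xi\sim\mathcal N(0,I_D)$, independent of $\F_k$, such that
\[
\widehat M_{k+B}-\widehat M_k=-B\tau\,\fa(z)\nabla L_n(M_k)+\sqrt{B\tau}\,\fb(z)\,\Xi+R,
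\]
where $R=O_2(\epsilon_h\sqrt{B\tau})$ and $\E[R\,|\,\F_k]=O_2(\epsilon_hB\tau)$.
\end{proposition}

\begin{proof}
We count iterations from $k$, so that $r\in\{0,\dots,2B\}$ stands for $k+r$. Let $L^r$ be the loss in use at iteration $r$. Set $g=\nabla L^0(M_0)$, $\mathsf H=\nabla^2L^0(M_0)$ and $\Theta=\Theta(z)$.

To avoid a degenerate gradient direction, let $\tilde g=g\pm h^{1/4}\one$, where the sign is chosen so that $\pm g\cdot\one\ge0$. Then $|\tilde g|^2\geq h^{1/2}D$, and so $\hat g=\tilde g/|\tilde g|$ satisfies $|\hat g|_\infty\le Ch^{1/4}$. We run the chain \eqref{eq:chain} with
\[
\zeta^i_r=\hat g\cdot\theta^i_r,\qquad c_1=\alpha\varsigma\sqrt h\,|\tilde g|,\qquad c_2=\rho\alpha\varsigma^2\Theta .
\]
By Lemma \ref{l:loss}, $c_1^2=\alpha^2\varsigma^2\Gamma(z)+O(h^{1/4})$. With $\tilde Y^i_r=Y^i_r-\rho^rY^i_0$, we have $\alpha\tilde g\cdot\tilde Y^i_r=c_1Z^i_r$.

\medskip\noindent\emph{Step 1: a good event.}
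Let $\Omega$ be the event on which, for all $i,i'$ and $0\le r'\le r\le2B$,
\begin{align}
&|\theta^i_r|_\infty\le K\ \ (r\geq1),\qquad |Y^i_r|_\infty\le \varsigma K\sqrt h, \label{eq:G1}\\
&|(g-\tilde g)\cdot Y^i_r|\le\delta,\qquad \big|Y^{i'}_{r'}\cdot\mathsf HY^i_r-\varsigma^2\Theta\rho^{r-r'}1_{i=i'}\big|\le h^{3/8}\qquad(r\ge K). \label{eq:G2}
\end{align}
We claim that $\mathbb P(\Omega^c)$ is smaller than any power of $h$. For \eqref{eq:G1} this is a Gaussian tail bound. For \eqref{eq:G2}, condition on $\F_0$ and assume \eqref{eq:G1} at $r=0$. Since $\rho^r\le h^2$, we may replace $Y^i_r$ by $\tilde Y^i_r$. Then $(g-\tilde g)\cdot\tilde Y_r^i$ is a centered Gaussian with standard deviation $O(h^{1/4})$. The variable $Y^{i'}_{r'}\cdot\mathsf H\tilde Y^i_r$ is a polynomial of degree two in Gaussian variables, with mean
\[
1_{i=i'}\,\varsigma^2h\,\rho^{r-r'}(1-\rho^{2r'})\,\mathrm{tr}\,\mathsf H=\varsigma^2\Theta\rho^{r-r'}1_{i=i'}+O(h).
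\]
Its variance is at most $C(h^2D+h|Y_0^{i'}|^2)\le CK^2h$. All centered $L^p$ norms of such a polynomial are comparable with its standard deviation \cite{janson}, and the claim follows from Markov's inequality.

Suppose that one scalar entry of one $\theta^i_l$ is moved within $[-K,K]$. This changes each $Y^i_r$ in a single coordinate, by $O(K\sqrt h)$. The bounds \eqref{eq:G1}--\eqref{eq:G2} therefore persist up to constant factors. Steps 2 and 3 use only these weaker bounds.

\medskip\noindent\emph{Step 2: the weights.}
On $\Omega$ we have $|M_r-M_0|_\infty\le CBK\sqrt h$ and $|Y_r^i|_1\le CKh^{-1/2}$. Time and plant state change by $O(Bh)$. By Lemma \ref{l:loss}, for $u\in[0,1]$,
\begin{equation}
\big|\nabla L^r(M_r+uY^i_r)-g-\mathsf H(M_r-M_0+uY^i_r)\big|_\infty\le CB^2K^2h .
\label{eq:taylor}
\end{equation}
Multiplied by any $|Y^{i'}_{r'}|_1$, this error is $O(\delta)$. Put $\xi^i_r=\alpha(L^r(U^i_r)-L^r(M_r))$, so that $w_r=S(\xi_r)$. Integrating in $u$, we obtain
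\[
\xi^i_r=\alpha g\cdot Y^i_r+\alpha(M_r-M_0)\cdot\mathsf HY^i_r+\tfrac\alpha2Y^i_r\cdot\mathsf HY^i_r+O(\delta).
\]
Define $\hat A_0=0$ and $\hat A_{r+1}=\rho\hat A_r+\gamma w_r$. Insert $M_r-M_0=\gamma\sum_{r'<r}\sum_{i'}w^{i'}_{r'}Y^{i'}_{r'}$ and use \eqref{eq:G2}, noting that $Bh^{3/8}\le C\delta$. For $r\ge K$ this gives
\[
\xi_r=c_1Z_r+c_2\hat A_r+\tfrac12\alpha\varsigma^2\Theta\,\one+O(\delta).
\]
Since $S$ is invariant under adding multiples of $\one$, we get $|\hat A_{r+1}-A_{r+1}|\le\bar\rho|\hat A_r-A_r|+C\delta$. Hence
\begin{equation}
|w_r-\omega_r|\le C\delta\qquad\text{on $\Omega$, for }2K\le r\le2B.
\label{eq:w}
\end{equation}

\medskip\noindent\emph{Step 3: the response to one noise variable.}
Let $e$ be a canonical basis vector of $\R^D$ and let $l>2K$. Denote by $\partial$ the derivative with respect to $\vartheta=e\cdot\theta^{i_0}_l$. We show that on $\Omega$, and for all values $\vartheta\in[-K,K]$,
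\begin{equation}
|\partial w_r-\partial\omega_r|\le CB\delta\,\eta .
\label{eq:dw}
\end{equation}
All derivatives vanish for $r<l$. Let $r\geq l$ and $\Sigma_r=\eta+\sum_{r'<r}|\partial w_{r'}|$. By \eqref{eq:MY},
\[
\partial Y^i_r=\eta\rho^{r-l}1_{i=i_0}\,e,\qquad \partial M_r=\gamma\sum_{r'<r}\sum_{i'}\partial w^{i'}_{r'}\,Y^{i'}_{r'}+O(\eta)\,e .
\]
If $x$ is the plant state entering $L^r$, then
\[
\frac{\partial\xi^i_r}{\alpha}=\nabla L^r(U^i_r)\cdot\partial Y^i_r+\big(\nabla L^r(U^i_r)-\nabla L^r(M_r)\big)\cdot\partial M_r+\big(\nabla_xL^r(U^i_r)-\nabla_xL^r(M_r)\big)\cdot\partial x .
\]
By \eqref{eq:taylor}, the first term is $\alpha^{-1}c_1\partial Z^i_r+O(\delta\eta)$. By \eqref{eq:taylor} and \eqref{eq:G2}, the second is $\alpha^{-1}c_2\partial\hat A^i_r+O(\delta\Sigma_r)$. By Lemma \ref{l:loss}(ii), the third is at most $C|Y^i_r|_1|\partial x|\le CKh^{-1/2}|\partial x|$.

It remains to bound $\partial x$. We have $|c_1\partial Z_r|\le C\eta$ and $|\partial\hat A_r|\le\Sigma_r$. The computation above also applies to the weights defining a mean $m_{(n')}$ that is formed at iteration $r$. Their derivative is thus $O(\Sigma_r+Kh^{-1/2}|\partial x_{(n')}|)$. By \eqref{eq:G1} and \eqref{eq:apply},
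\[
|\partial v_{(n')}|\le C\Sigma_r+CK^2|\partial x_{(n')}|,\qquad |\partial x_{(n'+1)}|\le(1+CK^2h)|\partial x_{(n')}|+Ch\Sigma_r .
\]
There are at most $2B$ such steps, $BK^2h\le1$, and $\Sigma_r$ is non-decreasing. Hence $|\partial x|\le CBh\Sigma_r$, and
\[
\partial\xi_r=c_1\partial Z_r+c_2\partial\hat A_r+O(\delta\Sigma_r).
\]
For the chain, contraction gives $|\partial A_r|+|\partial\omega_r|\le C\eta$. By \eqref{eq:w}, the Jacobians of $S$ that belong to $w_r$ and $\omega_r$ differ by $O(\delta)$. Therefore
\[
|\partial(w_r-\omega_r)|\le\tfrac12|\partial(\hat A_r-A_r)|+C\delta\Sigma_r,\qquad
|\partial(\hat A_{r+1}-A_{r+1})|\le\bar\rho\,|\partial(\hat A_r-A_r)|+C\delta\Sigma_r .
\]
So $\Lambda:=\max_r|\partial(w_r-\omega_r)|$ satisfies $\Lambda\le C\delta\Sigma_{2B}\le CB\delta(\eta+\Lambda)$. As $B\delta\to0$, this proves \eqref{eq:dw}.

\medskip\noindent\emph{Step 4: the drift.}
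Let $3K\le r\le2B$ and $r-K<l\le r$. Regard $G=w^i_r-\omega^i_r$ as a function of $\vartheta=e\cdot\theta^i_l$. By symmetry,
\[
\E[G\vartheta\,|\,\F_0]=\tfrac12\E[(G(\vartheta)-G(-\vartheta))\vartheta\,|\,\F_0].
\]
We use \eqref{eq:dw} on $\Omega$ and $|G|\le1$ outside. This shows that the conditional expectation is $O_2(B\delta\eta)$. Since $Y^i_r=\eta\sum_{r-K<l\le r}\rho^{r-l}\theta^i_l+O_2(h^2)$, it follows that
\[
\E[w^i_rY^i_r\,|\,\F_0]=\E[\omega^i_r\tilde Y^i_r\,|\,\F_0]+O_2(B\delta h).
\]
Given $\F_0$, the chain depends only on the $\zeta^i_l$, and the conditional mean of $\tilde Y^i_r$ given these variables is $\varsigma\sqrt h\,Z^i_r\hat g$. Using Lemma \ref{l:chain} and $\gamma\varsigma^2h=\sigma^2\tau/(2-\gamma)$, we find
\[
\E[M_{r+1}-M_r\,|\,\F_0]=-\gamma\varsigma\sqrt h\,c_1\chi\,\hat g+O_2(B\delta h)=-\tau\,\fa(z)\,g+O_2(B\delta h).
\]
Now $\E[\widehat M_B-\widehat M_0\,|\,\F_0]=\E[M_{B+3K}-M_{3K}\,|\,\F_0]$ is the sum of $B$ such terms. This gives the bound on $\E[R\,|\,\F_0]$, for any centered $\Xi$ independent of $\F_0$.

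\medskip\noindent\emph{Step 5: the noise.}
We bound the first $2K$ increments directly and use \eqref{eq:w} for the others. With $\varpi_l$ and $Q$ from Lemma \ref{l:chain},
\[
\widehat M_B-\widehat M_0=\gamma\sum_{r<B}\sum_i\omega^i_r\tilde Y^i_r+O_2(K\sqrt h)=\eta\sum_{l=1}^{B-1}\sum_i\varpi^i_l\theta^i_l+O_2(K\sqrt h).
\]
Let $P$ be the orthogonal projection onto $\hat g^\perp$, and set
\[
\Xi^\perp=Q^{-1/2}\sum_{l,i}\varpi^i_l\,P\theta^i_l,\qquad \Xi=\Xi^\perp+\zeta^1_1\,\hat g .
\]
Given $\F_0$ and all $\zeta^i_l$, the coefficients are fixed and the $P\theta^i_l$ are independent standard Gaussians on $\hat g^\perp$. Thus $\Xi^\perp$ is a standard Gaussian on $\hat g^\perp$, conditionally independent of the $\zeta^i_l$. Consequently $\Xi\sim\mathcal N(0,I_D)$, independently of $\F_0$.

The components along $\hat g$ contribute $O_2(B|\hat g|_\infty)=O_2(1)$. By Lemma \ref{l:chain}(iii), $\sqrt Q-\sqrt{Bq}$ is bounded in $L^2$ conditionally on $\F_0$, and it is conditionally independent of $\Xi^\perp$. Hence $\sum_{l,i}\varpi^i_l\theta^i_l=\sqrt{Bq}\,\Xi+O_2(1)$. Finally, $\sigma\sqrt q=\fb(z)+O(h^{1/4})$ and $B\tau=O(\sqrt h)$. We conclude that $R=O_2(K\sqrt h)=O_2(\epsilon_h\sqrt{B\tau})$.
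\end{proof}

\subsection{Convergence of the closed loop}

\begin{theorem}\label{t:limit}
Let Assumptions \ref{a:smooth} and \ref{a:param} hold, and let $T>0$. There are $C,h_0>0$, independent of $x_{(0)}$ and $V^{\rm in}$, with the following property. For every $h\le h_0$ and $n_0\ge0$, an extension of the probability space carries a solution of \eqref{eq:limit}, started at time $t_{n_0}$ from the state $x_{(n_0)}$ and the plan $U^1_{n_0\bk}$, such that
\begin{equation}
\|x_{(n)}-x_t\|+\|v_{(n)}-v_t\|+[m_{(n)},\mu_t]\le C\,h^{1/16}\log(1/h)
\label{eq:main}
\end{equation}
for all $t\in[t_{n_0},t_{n_0}+T]$, where $n=\lfloor t/h\rfloor$.
\end{theorem}

For $n_0=0$ and a constant initial plan, the law of the limit does not depend on $h$. The freedom in $n_0$ will give estimates that are uniform in time.

\begin{proof}
We use a synchronous coupling as in \cite{sznitman}, with the nodes of the horizon in the role of particles. Let $k_b=n_0\bk+bB$ and $T_b=k_b\tau$. Proposition \ref{p:block} at $k=k_b$ provides $z^b$, $\Xi_b$ and $R_b$. The $\Xi_b$ are independent of each other and of $\F_{k_0}$. Adding independent Brownian bridges, we construct independent Brownian motions $W^0,\dots,W^{n_p-1}$ in $\R^{\mathrm d}$ whose joint increment on $[T_b,T_{b+1}]$ is $\sqrt{B\tau}\,\Xi_b$. Let $\F^b$ be generated by $\F_{k_b}$ and the bridges before $T_b$.

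Solve \eqref{eq:limit} with $W=W^0$. For $s\in I_j$, let $\overline V_t(s)$ solve the third equation of \eqref{eq:limit} with $W^j$ in place of $W'$. Then $\overline V_t(0)=v_t$. Given $\G$, the restrictions of $\overline V_t$ to $I_1,\dots,I_{n_p-1}$ are independent, and $\overline V_t(s)$ has law $\mu_t(s)$ on these intervals. A variance computation therefore gives, for any random plan $V$,
\begin{equation}
[V,\mu_t]\le T_p\sup_s\|V(s)-\overline V_t(s)\|+C\sqrt h .
\label{eq:lln}
\end{equation}
By Lemma \ref{l:lip}, the coefficients of \eqref{eq:limit} are $\frac12$-H\"older in time in $L^2$. Hence, for $s\in I_j$,
\[
\overline V_{T_{b+1}}(s)-\overline V_{T_b}(s)=-B\tau\,\fa(z_{T_b})\nabla_vH_{T_b}(s,\overline V_{T_b}(s))+\fb(z_{T_b})\big(W^j_{T_{b+1}}-W^j_{T_b}\big)+\overline R_b(s),
\]
with $\overline R_b=O_2(B\tau)$ and $\E[\overline R_b\,|\,\F^b]=O_2((B\tau)^{3/2})$. Define
\[
\mathcal E_b=\|x_{(\lfloor k_b/\bk\rfloor)}-x_{T_b}\|+\sup_s\|\widehat M_{k_b}(s)-\overline V_{T_b}(s)\| .
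\]
By Lemma \ref{l:lip}, Lemma \ref{l:loss}(i) and \eqref{eq:lln}, the drift and noise coefficients in this expansion and in Proposition \ref{p:block} differ in $L^2$ by at most $C(\mathcal E_b+K\sqrt h)$.

Subtract the two expansions and sum over the $O(1/(B\tau))$ blocks. The noise terms form a martingale for $(\F^b)$. Splitting each remainder into its conditional mean and a martingale difference shows that the remainders sum to $O_2(\epsilon_h)$. For the plant, we use $x_{(n+1)}=x_{(n)}+hf(x_{(n)},v_{(n)})+O(h^2)$, and $v_{(n)}=\widehat M_{k_b}(0)+O_2(B\sqrt h)$ within block $b$. Since $\mathcal E_0\le CK\sqrt h$, we obtain
\begin{equation}
\mathcal E_b^2\le CB\tau\sum_{b'<b}\mathcal E_{b'}^2+C\epsilon_h^2 .
\label{eq:gronwall}
\end{equation}
Gr\"onwall's inequality yields $\mathcal E_b\le C\epsilon_h$. Within a block, $m_{(n)}=\widehat M_{k_b}+O_2(B\sqrt h)$, and all other quantities vary by no more than this. Together with \eqref{eq:lln}, this proves \eqref{eq:main}.
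\end{proof}

\section{Uniform performance over all MPC steps}
\label{sec:uniform}

We now choose the parameters in terms of an inverse temperature $\beta\ge2$ and a speed $\kappa\geq1/T_p$:
\begin{equation}
\alpha=\frac{(2-\gamma)\beta}{2(N-1)},\qquad\sigma^2=2N\kappa .
\label{eq:tuning}
\end{equation}
We call \emph{Langevin system} the system \eqref{eq:limit} with constant coefficients $\fa=\kappa\beta$ and $\fb=\sqrt{2\kappa}$.

\begin{corollary}\label{c:langevin}
Let Assumption \ref{a:smooth} and \eqref{eq:tuning} hold, and let $\bk$ be large enough. Then Theorem \ref{t:limit} holds for the Langevin system, with the right-hand side of \eqref{eq:main} replaced by
\[
\epsilon':=C'/\bk+C\epsilon_h ,
\]
where $C'$ does not depend on $\bk$. If $\gamma=1$, it suffices that $N\bk$ is large, and $C'/\bk$ can be replaced by $C'/(N\bk)$. In this case neither $C'$ nor the threshold depends on $N$.
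\end{corollary}

\begin{proof}
In \eqref{eq:coef} we have $c_1^2,c_2=O(1/\bk)$. So \eqref{eq:cond} holds for large $\bk$, and Lemma \ref{l:chain}(i) gives $|\fa-\kappa\beta|+|\fb-\sqrt{2\kappa}|\le C'/\bk$. If $\gamma=1$, then $c_2=0$ and $c_1^2\le2\beta^2\kappa\Gamma/(N\bk)$. Also,
\[
\fa=\kappa\beta\Big(1-\frac{Nq-1}{N-1}\Big),\qquad \fb^2=2\kappa Nq,
\]
so Lemma \ref{l:chain}(ii) gives the bound $C'/(N\bk)$. Absorb these differences in the remainder of Proposition \ref{p:block} and repeat the proof of Theorem \ref{t:limit}. The factor in front of the sum in \eqref{eq:gronwall} now depends only on $f,\ell,T_p,T,\kappa,\beta$.
\end{proof}

\subsection{Pontryagin's minimum condition}

By periodicity, we regard $v$ as a point of the torus, with normalized Lebesgue measure $dv$. Let $\Ent(\mu)=\int\mu\log\mu\,dv\geq0$. For a Lipschitz function $\varphi$ with Gibbs measure $\pi\propto e^{-\beta\varphi}dv$,
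\begin{equation}
\pi[\varphi]\le\min_\mu\Big(\mu[\varphi]+\frac{\Ent(\mu)}\beta\Big)=-\frac1\beta\log\int e^{-\beta\varphi}dv\le\min\varphi+C\,\frac{\log\beta}\beta .
\label{eq:gibbs}
\end{equation}
The minimum over $\mu$ is attained only at $\pi$. The last inequality follows by integrating over a ball of radius $1/\beta$, and $C$ depends only on $\mathrm d$ and the Lipschitz constant. We denote by $\pi_t(s)$ the Gibbs measure of $H_t(s,\cdot)$.

\begin{proposition}\label{p:gibbs}
Let Assumption \ref{a:smooth} hold. There is $C=C(f,\ell,T_p,\beta)$ such that the Langevin system, started at any time $t_0$ from any data, satisfies
\begin{align}
\E\int_{t_0}^{t_0+T_p}\!\!\int_0^{T_p}\|\mu_t(s)-\pi_t(s)\|_{TV}\,ds\,dt&\le C\kappa^{-1/2},\label{eq:tv}\\
\left|\E\int_{t_0}^{t_0+T_p}\big(H_t(0,v_t)-\pi_t(0)[H_t(0,\cdot)]\big)\,dt\right|&\le C\kappa^{-1/2}.\label{eq:avg}
\end{align}
\end{proposition}

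\begin{proof}
The interval up to $t_1=t_0+1/\kappa$ contributes $O(1/\kappa)$ to both integrals. Condition on $\G$. In the time variable $\kappa t$, equation \eqref{eq:FP} is a heat equation with bounded drift $-\beta\nabla_vH_t$. The drift is $C^3$ in $v$ and H\"older in time. Its solution is therefore classical and positive for $t>t_0$ \cite{friedman}. By the Gaussian upper bound for the fundamental solution \cite{aronson}, the density at time $t_1$ is bounded in terms of the supremum of the drift. Thus $\Ent(\mu_{t_1}(s))\le C$.

As in \cite{HKR,JSS}, consider the free energy and its dissipation
\[
\mathcal J_t=\int_0^{T_p}\Big(\beta\,\mu_t(s)[\ell(t+s,y_t(s),\cdot)]+\Ent(\mu_t(s))\Big)ds,\qquad
\mathcal I_t=\int_0^{T_p}\mu_t(s)\Big[\Big|\nabla_v\log\frac{\mu_t(s)}{\pi_t(s)}\Big|^2\Big]ds .
\]
The predicted cost has first variation $H_t$ in $\mu$, gradient $p_t(0)$ in $x$, and a bounded partial derivative in $t$. Since $\dot x_t$ is bounded, \eqref{eq:FP} gives $\dot{\mathcal J}_t=-\kappa\mathcal I_t+O(1)$. As $\mathcal J_{t_1}\le C$ and $\mathcal J_t\ge-C$, we get
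\begin{equation}
\int_{t_1}^{t_0+T_p}\mathcal I_t\,dt\le C/\kappa .
\label{eq:fisher}
\end{equation}
The log-densities of the $\pi_t(s)$ are uniformly bounded. By the Holley--Stroock perturbation of the logarithmic Sobolev inequality and Pinsker's inequality \cite{BGL}, such measures satisfy $\|\mu-\pi\|_{TV}^2\le C\mu[|\nabla\log(\mu/\pi)|^2]$. This proves \eqref{eq:tv}.

For a smooth test function $\varphi$, equation \eqref{eq:FP} reads $\frac d{dt}\mu_t(s)[\varphi]=-\kappa\mu_t(s)[\nabla\varphi\cdot\nabla\log(\mu_t(s)/\pi_t(s))]$. Differentiating \eqref{eq:yp} in $t$ therefore gives $|\dot p_t(0)|\le C(1+\kappa\mathcal I_t^{1/2})$. By \eqref{eq:fisher}, the total variation of $p_t(0)$ on $[t_1,t_0+T_p]$ is at most $C\sqrt\kappa$.

We conclude by the Poisson equation method of averaging \cite{PV}. For fixed $(t,x,p)$, let $\pi$ be the Gibbs measure of $H=H(t,x,p,\cdot)$. Let $\psi(t,x,p,\cdot)$ be the zero-mean solution on the torus of
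\[
\Delta_v\psi-\beta\nabla_vH\cdot\nabla_v\psi=H-\pi[H].
\]
By elliptic regularity, $\psi$ is $C^2$ in $v$ and $C^1$ in $(t,x,p)$, with uniform bounds for bounded $p$. It\^o's formula gives
\[
d\psi(t,x_t,p_t(0),v_t)=\kappa\big(H_t(0,v_t)-\pi_t(0)[H_t(0,\cdot)]\big)dt+O(1+|\dot p_t(0)|)\,dt+\sqrt{2\kappa}\,\nabla_v\psi\cdot dW_t .
\]
Integrating, taking the full expectation and dividing by $\kappa$ proves \eqref{eq:avg}.
\end{proof}

For the algorithm, let $z_{(n)}=(t_n,x_{(n)},m_{(n)})$ and
\[
\gap_n(s)=H^{z_{(n)}}(s,m_{(n)}(s))-\min_vH^{z_{(n)}}(s,v)\ge0 .
\]
Pontryagin's principle states that this gap vanishes for an optimal plan. This is stronger than stationarity, since the minimum is over all control values.

\begin{theorem}\label{t:pmp}
Let Assumption \ref{a:smooth} hold, and fix $T_p,\ve>0$, $N\ge2$ and $\gamma\in(0,1]$. There are $\beta,\kappa,k_*$ such that, with the tuning \eqref{eq:tuning} and any $\bk\ge k_*$, there is $h_*>0$ for which
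\[
h\sum_{n=n_0}^{n_0+n_p-1}\E\left[\gap_n(0)+\int_0^{T_p}\gap_n(s)\,ds\right]\le\ve
\]
for all $h\le h_*$, all $n_0\ge0$ and all initial data. If $\gamma=1$, it suffices that $N\bk\ge k_*$, with $\beta,\kappa,k_*$ independent of $N$.
\end{theorem}

\begin{proof}
Apply Corollary \ref{c:langevin} on $[t_{n_0},t_{n_0}+T_p]$. By Lemma \ref{l:lip}, we may replace $H^{z_{(n)}}$ by $H_t$, which is a $\G$-measurable test function. Up to $O(\epsilon')$, the left-hand side is then the expected time integral of
\[
H_t(0,v_t)-\min H_t(0,\cdot)+\int_0^{T_p}\big(\mu_t(s)[H_t(s,\cdot)]-\min H_t(s,\cdot)\big)ds .
\]
By Proposition \ref{p:gibbs} and \eqref{eq:gibbs}, this is at most $C\beta^{-1}\log\beta+C_\beta\kappa^{-1/2}$, with $C$ independent of $\beta$. Choose $\beta$, $\kappa$, $k_*$ and $h_*$ in this order.
\end{proof}

\subsection{Global optimality of the closed loop}

\begin{assumption}\label{a:convex}
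The initial state lies in a compact convex set $\X$ that is invariant under all controls. On a neighborhood of $\X$, we have $f=f_1(x)+f_2(v)$ and $\ell=\ell_1(t,x)+\ell_2(v)$. There is $\nu_0>0$ such that, for all $x\in\X$, $t\geq0$ and $\xi\in\R^{\mathrm m}$,
\[
\xi\cdot\nabla f_1(x)\xi\le-\nu_0|\xi|^2,\qquad \nabla_x^2\big(\ell_1(t,x)+p\cdot f_1(x)\big)\succeq0\quad\text{for }|p|\le\bar p:=\nu_0^{-1}\sup_{t\geq 0,\,x\in\X}|\nabla_x\ell_1| .
\]
\end{assumption}

No convexity is imposed on $f_2$ and $\ell_2$. In suitable coordinates, the assumption covers every Hammerstein plant $\dot x=Fx+f_2(v)$ with $F$ Hurwitz and a convex state cost. It also allows non-linear $f_1$ when the state cost is convex enough.

The set $\X$ is invariant under relaxed controls as well, and by contractivity every costate with zero terminal value satisfies $|p|\le\bar p$. Let $H_1(t,x,p)=\ell_1(t,x)+p\cdot f_1(x)$. Let $\pi_p$ be the Gibbs measure of $\ell_2+p\cdot f_2$, and
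\[
\Hs(p)=-\frac1\beta\log\int e^{-\beta(\ell_2+p\cdot f_2)}dv .
\]
Then $\nabla\Hs(p)=\pi_p[f_2]$, and $-\nabla^2\Hs$ is bounded and positive semi-definite. We consider the Hamiltonian system
\begin{equation}
y'=f_1(y)+\nabla\Hs(p),\qquad -p'=\nabla_xH_1(t,y,p).
\label{eq:ham}
\end{equation}
The following is an exponential sensitivity estimate, of the type familiar from turnpike theory \cite{GSS}.

\begin{lemma}\label{l:sens}
Let Assumptions \ref{a:smooth} and \ref{a:convex} hold. Let $(y^*,p^*)$ and $(y,p)$ take values in $\X\times\{|p|\le\bar p\}$ on $[t,t+T_p]$. Suppose that the first pair solves \eqref{eq:ham}, and that the second solves it with an additive forcing $E$. Then, with $C_\beta$ independent of $T_p$,
\[
|p(t)-p^*(t)|^2\le C_\beta\Big(|y(t)-y^*(t)|^2+e^{-T_p/C_\beta}+\int_t^{t+T_p}|E|\Big).
\]
\end{lemma}

\begin{proof}
Let $\tilde y=y-y^*$ and $\tilde p=p-p^*$. Averaging the Jacobian of \eqref{eq:ham} along the segment between the two pairs gives
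\[
\tilde y'=\mathsf F\tilde y-\mathsf R\tilde p+O(|E|),\qquad -\tilde p'=\mathsf F^\top\tilde p+\mathsf Q\tilde y+O(|E|).
\]
Here $\xi\cdot\mathsf F\xi\le-\nu_0|\xi|^2$, and the symmetric matrices $\mathsf Q,\mathsf R$ satisfy $0\preceq\mathsf Q,\mathsf R\preceq C_1I$. With $\mathsf G=|\mathsf Q\tilde y|^2+|\mathsf R\tilde p|^2$, we obtain
\[
-(\tilde y\cdot\tilde p)'\ge \mathsf G/C_1-C|E|,\qquad (|\tilde p|^2-|\tilde y|^2)'\ge\nu_0(|\tilde y|^2+|\tilde p|^2)-\mathsf G/\nu_0-C|E| .
\]
Hence $\Psi=|\tilde p|^2-|\tilde y|^2-(C_1/\nu_0)\,\tilde y\cdot\tilde p$ satisfies $\Psi'\ge c\Psi-C|E|$ for some $c>0$. Since $\Psi$ is bounded, $\Psi(t)\le Ce^{-cT_p}+C\int|E|$. Finally, $\Psi\ge\frac12|\tilde p|^2-C|\tilde y|^2$.
\end{proof}

\begin{theorem}\label{t:global}
Let Assumptions \ref{a:smooth} and \ref{a:convex} hold, and fix $\ve>0$, $N\ge2$ and $\gamma\in(0,1]$. There are $T_p,\beta,\kappa,k_*,C$ such that, with the tuning \eqref{eq:tuning} and any $\bk\ge k_*$, there is $h_*>0$ with the following property. For all $h\le h_*$, $x_{(0)}\in\X$ and $V^{\rm in}$, the applied control $v^h(t)=v_{(\lfloor t/h\rfloor)}$ satisfies
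\[
\E\,J_T(v^h)\le\inf_{v}J_T(v)+\ve T+C\qquad\text{for all }T>0,
\]
where the infimum is over all measurable controls. If $\gamma=1$, it suffices that $N\bk\ge k_*$, with $T_p,\beta,\kappa,k_*,C$ independent of $N$.
\end{theorem}

\begin{proof}
Since $\ell$ is bounded, we may assume that $T$ is a multiple of $T_p$. Set $T'=T+T_p$. For $x\in\X$, let $\W(t,x)$ be the infimum of
\[
\int_t^{T'}\big(\ell_1(s,y)+\mu[\ell_2]+\beta^{-1}\Ent(\mu)\big)ds
\]
over relaxed controls $\mu$, with trajectory $y$ starting from $y(t)=x$.

\medskip\noindent\emph{Step 1: the regularized problem.}
System \eqref{eq:ham} has a solution $(y^*,p^*)$ with $y^*(t)=x$ and $p^*(T')=0$. Indeed, solving the first equation forward and then the second backward defines a continuous compact map of the set $\{p\in C([t,T']):|p|\le\bar p\}$ into itself, and Schauder's theorem applies.

We use Mangasarian's verification argument \cite{mangasarian}. Let $y$ be a trajectory in $\X$ of a relaxed control $\mu$ on $[t',T']$, with $t'\geq t$. Expanding $H_1(s,\cdot,p^*)$ around $y^*$ and integrating $(p^*\cdot(y-y^*))'$ gives
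\begin{equation}
\int_{t'}^{T'}\big(\ell_1(s,y)-\ell_1(s,y^*)\big)ds=p^*(t')\cdot(y-y^*)(t')+\int_{t'}^{T'}\Big(p^*\cdot\big(\mu[f_2]-\nabla\Hs(p^*)\big)+\mathcal R\Big)ds,
\label{eq:verif}
\end{equation}
where $0\le\mathcal R\le C|y-y^*|^2$. Take $t'=t$ and $y(t)=x$. By \eqref{eq:gibbs}, the control $\pi_{p^*}$ is the unique minimizer, and
\begin{equation}
\W(t,x)=\int_t^{T'}\big(\ell_1(s,y^*)+\Hs(p^*)-p^*\cdot\nabla\Hs(p^*)\big)ds .
\label{eq:value}
\end{equation}
In particular $(y^*,p^*)$ is unique, and by compactness it is continuous in $x$. Applying \eqref{eq:verif} to ordinary controls and using the last inequality in \eqref{eq:gibbs}, we also find
\begin{equation}
\W(0,x_{(0)})\le\inf_vJ_{T'}(v)+CT'\beta^{-1}\log\beta,
\label{eq:W0}
\end{equation}
with $C$ independent of $\beta$ and $T'$.

\medskip\noindent\emph{Step 2: one sampling period.}
Let $(y^*,p^*)$ be the solution for $(t_n,x_{(n)})$, and let $p^*_n=p^*(t_n)$. Then
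\[
x_{(n+1)}-y^*(t_{n+1})=h\big(f_2(v_{(n)})-\nabla\Hs(p^*_n)\big)+O(h^2).
\]
Apply the control $\pi_{p^*}$ from $(t_{n+1},x_{(n+1)})$. By contractivity, the resulting trajectory satisfies $\int|y-y^*|^2=O(h^2)$, uniformly in $T'$. Now \eqref{eq:verif} with $t'=t_{n+1}$ and \eqref{eq:value} yield
\begin{equation}
\int_{t_n}^{t_{n+1}}\ell(t,x(t),v_{(n)})\,dt+\W(t_{n+1},x_{(n+1)})-\W(t_n,x_{(n)})\le h\,\phi(p^*_n,v_{(n)})+C_\beta h^2,
\label{eq:step}
\end{equation}
where $\phi(p,v)=\ell_2(v)+p\cdot f_2(v)-\Hs(p)$ is Lipschitz uniformly in $\beta$.

\medskip\noindent\emph{Step 3: one window.}
On a window of length $T_p$ contained in $[0,T]$, couple the algorithm with the Langevin system by Corollary \ref{c:langevin}. Let $n=\lfloor t/h\rfloor$. The predicted pair $(y_t,p_t)$, placed on $[t_n,t_n+T_p]$, solves \eqref{eq:ham} with a forcing bounded by $C\|\mu_t(s)-\pi_t(s)\|_{TV}+Ch$. By Lemma \ref{l:sens} and \eqref{eq:tv}, the average of $\E|p_t(0)-p^*_n|$ over the window is at most
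\[
C_\beta e^{-T_p/C_\beta}+C_{\beta,T_p}\big(\kappa^{-1/4}+\epsilon'+\sqrt h\big).
\]
Also, $\E|v_{(n)}-v_t|\le\epsilon'$. The first inequality in \eqref{eq:gibbs} gives
\[
\phi(p_t(0),v_t)\le H_t(0,v_t)-\pi_t(0)[H_t(0,\cdot)],
\]
and the mean of the right-hand side is controlled by \eqref{eq:avg}. The displayed bound therefore holds, with larger constants, for the window average of $\E\,\phi(p^*_n,v_{(n)})$.

Sum \eqref{eq:step} over all windows. Using \eqref{eq:W0}, $|\W(T,\cdot)|\le CT_p$ and $\inf J_{T'}\le\inf J_T+CT_p$, we arrive at
\[
\E J_T(v^h)-\inf_vJ_T(v)\le T\Big(C\frac{\log\beta}\beta+C_\beta e^{-T_p/C_\beta}+C_{\beta,T_p}\big(\kappa^{-1/4}+\epsilon'+\sqrt h\big)\Big)+CT_p .
\]
Choose $\beta$, $T_p$, $\kappa$, $k_*$ and $h_*$ in this order.
\end{proof}

\section{An example with exponentially many local minima}

Consider a scalar plant with a penalty that favors on--off actuation,
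\[
\dot x=-x-\frac{x^3}{12}+u,\qquad \ell=|x-x^{\rm ref}(t)|^2+3(1-u^2),\qquad u=\sin v .
\]
Let $|x^{\rm ref}|\le1$, with bounded derivatives up to order four. Assumption \ref{a:convex} holds with $\X=[-1,1]$ and $\nu_0=1$, because $\bar p\le4$ and $\nabla_x^2H_1=2-px/2\geq0$. Assumption \ref{a:smooth} holds after a cut-off away from $\X$.

By contractivity, $\sum_i|\partial y_i/\partial u_j|\le1$. The derivative of the tracking part of $L_n$ in $u_j$ is thus at most $4$ in absolute value, while that of the penalty is $\mp6$ at $u_j=\pm1$. So \emph{each} of the $2^{T_p/h}$ on--off plans is a strict local minimizer of every sub-problem. Some are poor: for $x^{\rm ref}=0$, the plan $u\equiv1$ has a positive long-run average cost, whereas the optimal one is zero. By Theorem \ref{t:global}, two agents started from any of these plans reach the optimal average cost up to $\ve$, with a number of iterations per step that does not grow as $h\to0$.

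The example also shows the role of the finite swarm. Let $\gamma=1$, and let $N\to\infty$ with $\alpha$ and $\sigma$ fixed. By Lemma \ref{l:chain}(ii), the coefficients $(\fa,\fb)$ tend to $(\alpha\sigma^2,0)$. With these coefficients, \eqref{eq:FP} is a plain gradient flow, and every on--off plan is stationary. The global search comes from the fluctuations that the limit $N\to\infty$ removes.

\section{Conclusion}

We derived the time-continuous limit of CBO-based MPC for smooth plants, with additive noise and fixed numbers of agents and iterations. Under \eqref{eq:cond}, the limit is the plant coupled with the Fokker--Planck equation \eqref{eq:FP}. It leads to Pontryagin's minimum condition on average for general plants, and to global near-optimality of the closed loop under Assumption \ref{a:convex}.

The exponent $1/16$ is not expected to be sharp. The value of $\kappa$ that our proof requires grows exponentially with $\beta$, through the logarithmic Sobolev constant, and the applied control may switch rapidly. The projected scheme, the multiplicative noise used in the experiments of \cite{BH}, and the regime where \eqref{eq:cond} fails are not covered. In that regime the chain \eqref{eq:chain} need not be contractive, and it would be interesting to know whether one agent can then keep the lead for long times.

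\end{document}
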